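# ON THE UPPER SEMICONTINUITY OF THE FEASIBLE SET OF CONVEX SYSTEMS BEYOND FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

#### Abstract

Dinh, Goberna and López gave two criteria for the upper semicontinuity of the feasible set mapping in $\mathbb R^n$. It holds if and only if the feasible points created by small perturbations stay in one compact set and, for convex systems, it holds whenever the nominal feasible set is nonempty and bounded. We determine the locally convex spaces in which each criterion is valid for all convex systems. The first is valid exactly in the semi-Montel spaces. The second is valid exactly when every linearly bounded closed convex set is countably compact. This excludes all infinite dimensional metrizable spaces, but it does not force finite dimension: we construct, in ZFC, a locally convex topology on $\ell_1(\mathfrak c)$ for which the unit sphere is countably compact and the second criterion is valid. Under the continuum hypothesis, both criteria are valid in one infinite dimensional space. The characterizations rest on a description of upper semicontinuity in terms of the nominal data, for consistent convex systems in arbitrary locally convex Hausdorff spaces.

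**Key words.** feasible set, upper semicontinuity, convex infinite systems, semi-Montel spaces, countable compactness

**AMS subject classification.** 90C31, 90C48, 49K40, 46A50

## 1. Introduction.

Consider a convex optimization problem with constraint system

$$\sigma=\{f_t(x)\le 0,\ t\in T;\ x\in C\},$$

written $\{f_t,t\in T;C\}$ for short. Here $T$ is a nonempty index set, $X$ is a real locally convex Hausdorff space, the functions $f_t:X\to\mathbb R\cup\{+\infty\}$ are convex and lower semicontinuous (lsc), and $C\subset X$ is nonempty, closed and convex. With the numbering of Dinh, Goberna and López [7], the parameter space $\Theta$ is one of

$$\begin{aligned}
\Theta_5&:=\{\text{all such systems}\},\\
\Theta_6&:=\{\sigma\in\Theta_5:\ \text{every } f_t\text{ is finite-valued and }C=C_0\},\\
\Theta_7&:=\{\sigma\in\Theta_5:\ \text{every } f_t\text{ is continuous and affine, and }C=X\},
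\end{aligned}$$

where $C_0$ is fixed. It carries the metric of uniform convergence on the multiples of a closed absolutely convex neighborhood of zero, $B$. The mapping $\mathcal F:\Theta\rightrightarrows X$ assigns to each system its solution set, and $F:=\mathcal F(\sigma)$ denotes the nominal feasible set.

In [7], the closedness and the lower semicontinuity of $\mathcal F$ are settled in every space $X$. The following two criteria for $\mathcal F$ to be upper semicontinuous (usc) at a consistent system $\sigma$ are obtained there for $X=\mathbb R^n$ [7, Theorem 7.4 and Proposition 7.5].

**(S1)** $\mathcal F$ is usc at $\sigma$ if and only if there is a compact set $K$ with $\mathcal F(\sigma_1)\setminus F\subset K$ for all $\sigma_1$ near $\sigma$.

**(S2)** If $F$ is bounded, then $\mathcal F$ is usc at $\sigma$.

The authors observe that (S1), which they state also for nonconvex systems, is not a condition on the data, and that (S2) can fail in normed spaces. We ask how far these statements extend. We say that $X$ *satisfies* (S1), or (S2), if the statement is true for $\Theta=\Theta_5$ and every consistent $\sigma$. The answers do not depend on $T$ or $B$.

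- $X$ satisfies (S1) if and only if it is semi-Montel, i.e., its bounded sets are relatively compact (Theorem 5.1). Thus (S1) extends, for instance, to all dual Banach spaces with the weak\* topology.
- $X$ satisfies (S2) if and only if its closed convex sets without half-lines are countably compact (Theorem 5.2). This fails in every infinite dimensional metrizable space, and also in the weak topology of such a space (Proposition 5.3).
- Nevertheless, some infinite dimensional space satisfies (S2), even for quasiconvex constraints (Theorem 6.2). That space does not satisfy (S1). Under the continuum hypothesis, another one satisfies both (Example 6.4).

The common tool for the first two items is Theorem 4.2, which characterizes the usc property at a consistent convex system through the nominal data. For metrizable $X$, it shows that $\mathcal F$ can be usc only if $F$ is locally compact or small perturbations create no new feasible point.

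Earlier work is mostly finite dimensional. Continuous linear semi-infinite systems are treated in [4], and (S1) goes back to [12] for linear systems and to [16] for convex ones. For $\Theta_7$ and $X=\mathbb R^n$, Cánovas, López and Parra [6] characterized the usc property by means of a *reinforced system*. Theorem 4.2 extends that kind of characterization to convex constraints, perturbed constraint sets and arbitrary $X$, and we keep their adjective. For closed convex valued mappings into $\mathbb R^n$, [5] gives a sufficient condition, which is necessary when the boundary of the nominal set has no half-lines. In infinite dimensions, [15] contains sufficient conditions and counterexamples for linear systems. That upper semicontinuity entails some compactness is a classical theme in general topology (see [8]).

The preliminaries are gathered in §2. In §3 we define the reinforced sets of a convex system, and §4 characterizes the usc property. The scope of (S1) and (S2) is determined in §5, and §6 contains the two constructions.

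## 2. Preliminaries.

Let $p$ be the gauge of $B$ and $B_k:=kB=\{p\le k\}$, $k\in\mathbb N$. We write $X^*$ for the dual of $X$ and $\delta_C$ for the indicator function of $C$. The *residual* of $\sigma$ and its sublevel sets are

$$G:=\sup_{t\in T}f_t+\delta_C,\qquad L(\epsilon):=\{G\le\epsilon\}.$$

So $F=L(0)$, and $L(\epsilon)$ is the feasible set of $\sigma-\epsilon:=\{f_t-\epsilon,t\in T;C\}\in\Theta$. The residual of $\sigma_n=\{f^n_t,t\in T;C_n\}$ is denoted by $G_n$. By [7, Lemmas 3.1 and 3.2], the sets

$$N(k,\epsilon):=\{\sigma_1\in\Theta:\ C_1\cap B_k=C\cap B_k,\ \ f_t-\epsilon\le f^1_t\le f_t+\epsilon\text{ on }B_k\ \ \forall t\in T\},$$

with $k\in\mathbb N$ and $\epsilon>0$, form a base of neighborhoods of $\sigma$. This is all we need about the metric. If $\sigma_1\in N(k,\epsilon)$, then $G-\epsilon\le G_1\le G+\epsilon$ on $B_k$. The mapping $\mathcal F$ is *usc* at $\sigma$ if each open set containing $F$ contains $\mathcal F(\sigma_1)$ for all $\sigma_1$ near $\sigma$.

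A set is *countably compact* if each of its sequences has a cluster point in it. Such sets are bounded, and they are compact when $X$ is metrizable. The property passes to closed subsets, continuous images, and products with compact intervals [11, §3.10]. If $(x_n)$ clusters at $x$, $\lambda_n\to\lambda$ and $y_n\to y$, then $(\lambda_nx_n+y_n)$ clusters at $\lambda x+y$.

A convex set is *linearly bounded* if it contains no half-line. If an lsc convex function $H:X\to\mathbb R\cup\{+\infty\}$ is bounded above on a half-line $\bar x+\mathbb R_+e$, then

$$H(x+se)\le H(x)\qquad\forall x\in X,\ \forall s\ge0,\tag{2.1}$$

because $x+se$ is the limit of $(1-\lambda)x+\lambda(\bar x+s\lambda^{-1}e)$ as $\lambda\searrow0$.

The first lemma is a form of the Dolecki condition (cf. [2, Lemma 2.2.2]).

**Lemma 2.1.** *$\mathcal F$ is usc at $\sigma$ if and only if $(x_n)$ has a cluster point whenever $\sigma_n\to\sigma$ and $x_n\in\mathcal F(\sigma_n)\setminus F$.*

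*Proof.* If such a sequence has no cluster point, then $X\setminus\{x_n:n\in\mathbb N\}$ is open, contains $F$, and contains no $\mathcal F(\sigma_n)$.

Conversely, if $\mathcal F$ is not usc, there are an open set $W\supset F$, systems $\sigma_n\in N(n,1/n)$ and points $x_n\in\mathcal F(\sigma_n)\setminus W$. Suppose that $(x_n)$ clusters at $x$. Then $x\notin W$. The terms with $p(x_n)<p(x)+1$ also cluster at $x$, and they satisfy $G(x_n)\le1/n$ for large $n$. Hence $x\in F$, a contradiction. ∎

We say that an lsc convex function $H:X\to\mathbb R\cup\{+\infty\}$ has *property* (W) if

$$\text{every sequence with }0<H(x_n)\to0\text{ has a cluster point.}\tag{W}$$

Such a cluster point lies in $\{H\le0\}$. Taking $\sigma_n=\sigma-G(x_n)$ in Lemma 2.1, we see that $G$ has property (W) whenever $\mathcal F$ is usc at $\sigma$. For nonempty countably compact $F$, property (W) says that the minimizing sequences of $\max\{G,0\}$ have cluster points. This is a form of generalized Tykhonov well-posedness [9].

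**Lemma 2.2.** *Let $q$ be any seminorm on $X$, let $m,\epsilon>0$, and let $G,G_1:X\to\mathbb R\cup\{+\infty\}$, with $G_1$ quasiconvex and $G(\bar x)\le0$ for some $\bar x$. Assume that $q<m$ on $\{G\le2\epsilon\}$ and that $G-\epsilon\le G_1\le G+\epsilon$ on $\{q\le m\}$. Then $\{G_1\le0\}\subset\{G\le\epsilon\}$.*

*Proof.* Let $G_1(x)\le0$. If $q(x)>m$, take $z\in[\bar x,x]$ with $q(z)=m$. Then $G_1(z)\le\max\{G_1(\bar x),G_1(x)\}\le\epsilon$, so $G(z)\le2\epsilon$, which is impossible. Thus $q(x)\le m$ and $G(x)\le\epsilon$. ∎

## 3. The reinforced sets.

Outside $B_k$, a perturbed constraint is controlled only through convexity. We describe this control by means of smallest convex extensions (cf. [10]).

Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc, convex, and finite at some $\bar x\in\operatorname{int}B_k$. For $y\in\operatorname{dom}f$, put $f'(y;v):=\inf_{\lambda>0}\lambda^{-1}(f(y+\lambda v)-f(y))$. We denote by $f^{[k]}$ the lsc hull of the convex function

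$$\varphi(x):=\sup\{f(y)+f'(y;x-y):\ y\in B_k\cap\operatorname{dom}f\}.$$

**Lemma 3.1.** (i) *$f^{[k]}$ is proper, lsc and convex, $f^{[k]}\le f$, and $f^{[k]}=f$ on $\operatorname{int}B_k$.*

(ii) *If $h:X\to\mathbb R\cup\{+\infty\}$ is convex and $f-1\le h\le f+1$ on $B_{k+1}$, then*

$$f^{[k]}(x)\le h(x)+2p(x)+2k+3\qquad\forall x\in X.$$

*Proof.* (i) Taking $\lambda=1$ gives $\varphi\le f$, and taking $y=x$ gives equality on $B_k\cap\operatorname{dom}f$. Let $x\in B_k\setminus\operatorname{dom}f$. Put $y_s:=\bar x+s(x-\bar x)$ and $s_0:=\sup\{s\in[0,1]:f(y_s)<+\infty\}$.

If $f(y_{s_0})$ is finite, then $s_0<1$ and $f'(y_{s_0};x-y_{s_0})=+\infty$. Otherwise $s_0>0$, and $f(y_s)\to+\infty$ as $s\nearrow s_0$ by lower semicontinuity. For $0<s<s_0$ with $f(y_s)\ge f(\bar x)$, convexity gives $f'(y_s;x-y_s)\ge0$, so $\varphi(x)\ge f(y_s)$. In both cases $\varphi(x)=+\infty$.

Thus $\varphi=f$ on $B_k$, and hence $f^{[k]}=f$ on $\operatorname{int}B_k$. Finally, an lsc convex function which is finite at one point is proper.

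(ii) Given $y\in B_k\cap\operatorname{dom}f$, let $\lambda:=(1+p(x-y))^{-1}$ and $z:=y+\lambda(x-y)\in B_{k+1}$. Then

$$f'(y;x-y)\le\frac{f(z)-f(y)}{\lambda}\le\frac{h(z)-h(y)+2}{\lambda}\le h(x)-h(y)+2(1+p(x)+k).$$

It remains to add $f(y)\le h(y)+1$ and take the supremum over $y$. ∎

If $f$ is finite-valued, so is $f^{[k]}$, and if $f$ is continuous and affine, then $f^{[k]}=f$. Moreover, $(\delta_C)^{[k]}$ is the indicator function of

$$C^{[k]}:=\operatorname{cl}\bigcap_{y\in C\cap B_k}\big(y+\mathbb R_+(C-y)\big).$$

Now let $\sigma\in\Theta$ be consistent, and call $k$ *admissible* if $F\cap\operatorname{int}B_k\neq\emptyset$. When $\Theta$ is $\Theta_6$ or $\Theta_7$, the constraint set is not perturbed and we put $C^{[k]}:=C$ instead. In all three cases

$$\sigma^{[k]}:=\{f_t^{[k]},t\in T;C^{[k]}\}\in\Theta.$$

Let $G^{[k]}$ be its residual. The $k$-th *reinforced set* of $\sigma$ is the convex set

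$$R_k:=\operatorname{dom}G^{[k]}=\Big\{x\in C^{[k]}:\ \sup_{t\in T}f_t^{[k]}(x)<+\infty\Big\}.$$

It is computed from $\sigma$ alone. When all the $f_t$ are affine and $C=X$, it is just $\operatorname{dom}G$.

**Lemma 3.2.** *For admissible $k$, the following statements hold:*

(i) *$G^{[k]}\le G$, with equality on $\operatorname{int}B_k$;*

(ii) *$\sigma^{[k]}-\epsilon\in N(j,\epsilon)$ for all $j<k$ and $\epsilon>0$;*

(iii) *$\mathcal F(\sigma_1)\subset R_k$ for all $\sigma_1\in N(k+1,1)$.*

*Proof.* Statements (i) and (ii) follow from Lemma 3.1(i). For (iii), apply Lemma 3.1(ii) to the pairs $(f_t,f_t^1)$ and, if $\Theta=\Theta_5$, to $(\delta_C,\delta_{C_1})$. At $x\in\mathcal F(\sigma_1)$, it gives the bound $2p(x)+2k+3$, which does not depend on $t$. ∎

## 4. Upper semicontinuity.

The next result shows that, under (W), a single infeasible point with finite residual imposes compactness on the slices of the feasible set.

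**Proposition 4.1.** *Let $H$ have property (W), and assume that $A:=\{H\le0\}$ is nonempty and different from $\operatorname{dom}H$. Then there is $u\in X^*$ such that:*

(i) *$A\cap\{u\le r\}$ is countably compact for every $r\in\mathbb R$;*

(ii) *$u$ is bounded above on $A$ or on $\operatorname{dom}H\setminus A$.*

*Proof.* Take $y\in\operatorname{dom}H\setminus A$. By separation, there is $u\in X^*$ with $u(z-y)\ge1$ for all $z\in A$.

(i) Let $z_n\in A$ with $u(z_n)\le r$. On $[y,z_n]$ the function $H$ is finite, convex and lsc, hence continuous. So there is $\lambda_n\in\,]0,1[$ such that $w_n:=y+\lambda_n(z_n-y)$ satisfies $H(w_n)=H(y)/(n+1)$. Passing to a subsequence, assume that $\lambda_n\to\lambda$. By (W), $(w_n)$ clusters at some $w\in A$, and

$$1\le u(w-y)\le\lambda\,(r-u(y)).$$

Therefore $\lambda>0$, and $z_n=y+\lambda_n^{-1}(w_n-y)$ clusters at $y+\lambda^{-1}(w-y)$. This point belongs to the closed set $A\cap\{u\le r\}$.

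(ii) Otherwise there are $z_n\in A$ and $y_n\in\operatorname{dom}H\setminus A$ with $u(z_n)\ge n$ and $u(y_n)\ge n$. Choose $w_n\in[y_n,z_n]$ with $0<H(w_n)\le1/n$. Since $u(w_n)\ge n$, this contradicts (W). ∎

**Theorem 4.2.** *Let $\Theta$ be $\Theta_5$, $\Theta_6$ or $\Theta_7$, and let $\sigma\in\Theta$ be consistent. Then $\mathcal F$ is usc at $\sigma$ if and only if at least one of the following conditions holds:*

(a) *$R_k=F$ for some admissible $k$;*

(b) *$F$ is countably compact and $G$ has property (W);*

(c) *there are an admissible $k$ and $u\in X^*$ such that $u$ is unbounded above on $F$, $u$ is bounded above on $R_k\setminus F$, and $F\cap\{u\le r\}$ is countably compact for every $r\in\mathbb R$.*

*In that case, $\bigcup_{\sigma_1\in N}(\mathcal F(\sigma_1)\setminus F)$ is bounded for some neighborhood $N$ of $\sigma$.*

*Proof.* Assume that $\mathcal F$ is usc at $\sigma$, so that $G$ has property (W). There is $j\in\mathbb N$ such that

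$$\mathcal F(\sigma_1)\setminus F\subset B_j\qquad\forall\sigma_1\in N(j,1/j).\tag{4.1}$$

Indeed, otherwise we would get a sequence as in Lemma 2.1 with $p(x_n)\to\infty$.

Take an admissible $k>j$ and put $H:=G^{[k]}$. If $x\notin F$ and $H(x)\le1/j$, then $x\in B_j$ by (4.1) and Lemma 3.2(ii), and so $H(x)=G(x)>0$. Together with $H\le G$, this shows that $\{H\le0\}=F$ and that $H$ inherits (W) from $G$. If $\operatorname{dom}H=F$, then (a) holds. Otherwise let $u$ be given by Proposition 4.1. If $u$ is bounded above on $F$, we get (b), and if it is not, we get (c).

We now show that each condition implies both the usc property and the last assertion. Fix $\bar x\in F$.

*Case* (a). By Lemma 3.2(iii), $\mathcal F(\sigma_1)\subset F$ for all $\sigma_1\in N(k+1,1)$.

*Case* (b). Let $q$ be a continuous seminorm. It is bounded on $L(\eta)$ for some $\eta\in\,]0,1]$. Otherwise there are $x_n\in L(1/n)$ with $q(x_n)\to\infty$, and these points eventually lie outside the bounded set $F$, against (W). By convexity, $L(1)\subset\bar x+\eta^{-1}(L(\eta)-\bar x)$. Since $q$ was arbitrary, $L(1)$ is bounded.

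Choose $m$ with $p<m$ on $L(1)$. Lemma 2.2 gives

$$\mathcal F(\sigma_1)\subset L(\epsilon)\qquad\forall\sigma_1\in N(m,\epsilon),\ \forall\epsilon\in\,]0,1/2].$$

This proves the last assertion. It also shows that the sequences in Lemma 2.1 satisfy $0<G(x_n)\to0$, so they have cluster points.

*Case* (c). Take $z_n\in F$ with $1\le\rho_n:=u(z_n-\bar x)\to\infty$. The points $\bar x+\rho_n^{-1}(z_n-\bar x)$ belong to $F\cap\{u=u(\bar x)+1\}$, so they cluster at some $\bar x+e$ with $u(e)=1$. For each $s>0$, the points $\bar x+s\rho_n^{-1}(z_n-\bar x)$ eventually lie in $F$ and cluster at $\bar x+se$. Hence $\bar x+\mathbb R_+e\subset F$. Applying (2.1) to $G^{[k]}$, we obtain $R_k+\mathbb R_+e\subset R_k$.

Choose $c$ with $u<c$ on $R_k\setminus F$, and consider the countably compact set $S:=F\cap\{u=c\}$. For $x\in R_k\setminus F$, put $\theta(x):=c-u(x)>0$. The point $x+\theta(x)e$ lies in $R_k\cap\{u=c\}$, hence in $S$.

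We claim that there are $\theta_0>0$ and a neighborhood $N\subset N(k+1,1)$ of $\sigma$ such that

$$\mathcal F(\sigma_1)\setminus F\subset S-[0,\theta_0]\,e\qquad\forall\sigma_1\in N.\tag{4.2}$$

If not, Lemma 3.2(iii) yields $\sigma_n\in N(k+n,1/n)$ and $x_n=s_n-\theta_ne\in\mathcal F(\sigma_n)$ with $s_n\in S$ and $\theta_n\to\infty$. Fix $r>0$. As $S$ is bounded,

$$w_n:=\bar x+r\theta_n^{-1}(x_n-\bar x)\to\bar x-re.$$

For large $n$ we have $w_n\in[\bar x,x_n]$ and $\bar x,w_n\in B_{k+n}$, whence

$$G(w_n)\le G_n(w_n)+\tfrac1n\le\max\{G_n(\bar x),0\}+\tfrac1n\le\tfrac2n.$$

So $\bar x-re\in F$ for all $r>0$, although $F\cap\{u\le u(\bar x)\}$ is bounded. This contradiction proves (4.2). The set on the right of (4.2) is countably compact, hence bounded, and Lemma 2.1 completes the proof. ∎

**Corollary 4.3.** *Let $\Theta$ and $\sigma$ be as in Theorem 4.2.*

(i) *If $X$ is metrizable and $F$ is not locally compact, then $\mathcal F$ is usc at $\sigma$ if and only if $\mathcal F(\sigma_1)\subset F$ for all $\sigma_1$ near $\sigma$.*

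(ii) *If $\Theta=\Theta_7$, then $\mathcal F$ is usc at $\sigma$ if and only if $G$ has property (W).*

(iii) *If $\sigma$ satisfies the strong Slater condition $\inf G<0$, then (b) holds if and only if $F$ is countably compact.*

*Proof.* (i) In a metrizable space, (b) and (c) make $F$ locally compact, so only (a) is possible.

(ii) Here $R_k=\operatorname{dom}G$. By Proposition 4.1, (W) implies (a), (b) or (c).

(iii) Let $G(\hat x)=-\rho<0$. By convexity, $L(1)\subset\hat x+(1+\rho^{-1})(F-\hat x)$. Thus (W) follows from the countable compactness of $F$. ∎

None of the three conditions can be omitted.

**Example 4.4.** Let $X=\ell_2$, with unit ball $B$. In $\Theta_5$, the system $\{n(\|x\|-1),n\in\mathbb N;X\}$ satisfies only (a), and $\{\|x\|;X\}$ satisfies only (b). In $\Theta_6$ with $C_0=\{x:|x_n|\le1/n\ \ \forall n\ge2\}$, the system $\{-x_1;C_0\}$ has $R_k=C_0$ and satisfies only (c), with $u(x)=x_1$.

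For nonlinear systems, the usc property cannot be read from the residual, even in the plane.

**Example 4.5.** Let $X=\mathbb R^2$, with Euclidean unit ball $B$, and $T=\mathbb N\times\mathbb Q$. In $\Theta_5$, consider

$$\sigma'=\{n(2sx_1-s^2-x_2),\ (n,s)\in T;\ X\},\qquad\sigma''=\{n(x_1^2-x_2),\ (n,s)\in T;\ X\}.$$

Both have $F=\{x_2\ge x_1^2\}$ and $G=x_1^2-x_2+\delta_F$. For $\sigma'$ we have $R_k=F$, so $\mathcal F$ is usc at $\sigma'$. For $\sigma''$,

$$R_k=\{x:\ x_2\ge2sx_1-s^2\ \ \forall s\in[-k,k]\},$$

and $R_k\setminus F$ contains $(r,r^2-1)$ for all $r\ge k+1$. If the sets $F\cap\{u\le c\}$, $c\in\mathbb R$, are bounded, then $u$ tends to $+\infty$ along $(r,r^2)$, and hence along $(r,r^2-1)$. So (a), (b) and (c) all fail, and $\mathcal F$ is not usc at $\sigma''$.

## 5. The scope of the finite dimensional criteria.

In this section $\Theta=\Theta_5$. Given a closed convex set $A\ni0$, its gauge $\gamma_A$ is lsc and convex. Let $\sigma_A$ be the system with $f_t=\gamma_A$ for all $t$ and $C=X$. Then $\mathcal F(\sigma_A-\epsilon)=\epsilon A$ for $\epsilon>0$, and $\mathcal F(\sigma_A)=\{0\}$ if $A$ is linearly bounded.

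**Theorem 5.1.** *$X$ satisfies (S1) if and only if $X$ is semi-Montel.*

*Proof.* The "if" part of (S1) is true in every space, by Lemma 2.1. If $X$ is semi-Montel and $\mathcal F$ is usc at $\sigma$, we can take as $K$ the closure of the bounded set in Theorem 4.2.

Conversely, let $X$ satisfy (S1), and let $A\ni0$ be bounded, closed and convex. If $\gamma_A(x_n)\to0$, then $x_n\to0$. So $\sigma_A$ satisfies (b), and $\mathcal F$ is usc at $\sigma_A$. By (S1), $\epsilon A\subset K\cup\{0\}$ for some $\epsilon>0$ and some compact $K$. Hence $A$ is compact. Every bounded set is contained in such a set $A$. ∎

**Theorem 5.2.** *$X$ satisfies (S2) if and only if every linearly bounded closed convex subset of $X$ is countably compact. In that case, $\mathcal F$ is also uniformly bounded near each system whose feasible set is nonempty and bounded.*

*Proof.* Let $X$ satisfy (S2), and let $A$ be linearly bounded, closed and convex. We may assume that $0\in A\neq\{0\}$. As $\mathcal F$ is usc at $\sigma_A$, each neighborhood of zero contains $\epsilon A$ for all small $\epsilon>0$. So $A$ is bounded.

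Now (S2) applies to $\sigma_A-1$, and therefore $H:=\gamma_A-1$ has property (W). The set $\operatorname{dom}H$ contains a half-line, so it differs from $A=\{H\le0\}$. The functional $u$ of Proposition 4.1 is bounded on $A$, and part (i) of that proposition shows that $A$ is countably compact.

Conversely, assume the condition, and let $F$ be nonempty and bounded. By (2.1), $L(1)$ is linearly bounded, and hence countably compact. Thus (b) holds, and Theorem 4.2 gives both conclusions. ∎

It is classical that infinite dimensional normed spaces contain closed convex sets which are linearly bounded but unbounded. The following argument covers many more spaces.

**Proposition 5.3.** *Suppose that countably many elements of $X^*$ separate the points of some infinite dimensional closed subspace $Y$ of $X$. Then $X$ does not satisfy (S2).*

*Proof.* We can choose $u_1,u_2,\ldots\in X^*$ which separate the points of $Y$ and are linearly independent on $Y$. For each $k$, take $x_k\in Y$ with $u_n(x_k)=k^n$ for $n=1,\ldots,k$. Let

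$$V:=\{-u_n:n\in\mathbb N\}\cup\{mu_n-u_{n+1}:m,n\in\mathbb N\}.$$

Each $v\in V$ satisfies $v(x_k)\le0$ for large $k$, so $c_v:=\sup_kv(x_k)$ is finite. The closed convex set

$$A:=\{x\in Y:\ v(x)\le c_v\ \ \forall v\in V\}$$

contains every $x_k$, and it is unbounded because $u_1(x_k)=k$.

If $x+\mathbb R_+e\subset A$, then $e\in Y$ and $0\le mu_n(e)\le u_{n+1}(e)$ for all $m,n$. Hence $u_n(e)=0$ for all $n$, and $e=0$. So $A$ is linearly bounded, and Theorem 5.2 applies. ∎

**Remark 5.4.** The hypothesis holds in every infinite dimensional metrizable space, with $Y$ the closed span of a linearly independent sequence. It depends only on the pair $(X,X^*)$, so it also holds for the weak topology of such a space. It holds as well in the weak\* dual of a Banach space $Z$ having an infinite dimensional separable quotient $Z/Z_0$, with $Y=Z_0^\perp$. These weak\* duals therefore satisfy (S1) but not (S2). We do not know whether the weak\* dual of an infinite dimensional Banach space without such a quotient (see [18] for their consistency) can satisfy (S2).

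## 6. Infinite dimensional spaces where boundedness suffices.

The proof of (S2) in $\mathbb R^n$ uses the compactness of the unit sphere. We show that enough of this compactness can be kept in infinite dimensions. The construction closes a set under cluster points, as in Novák's countably compact subspaces of $\beta\mathbb N$ [17]. Using different ultrafilters for different sequences, to keep the new points independent, is an idea that also appears in [13]. The first step of Lemma 6.1 is a disjointification argument of Rosenthal's type [19].

Let $M:=\ell_\infty^*$ be the Banach lattice of bounded finitely additive signed measures on the subsets of $\mathbb N$, with the variation norm (see [1, Chapter 10]). Put

$$\kappa(\mu,\nu):=\big\|\,|\mu|\wedge|\nu|\,\big\|=\inf_{E\subset\mathbb N}\big(|\mu|(E)+|\nu|(\mathbb N\setminus E)\big).$$

The measures $\mu$ and $\nu$ are *disjoint* if $\kappa(\mu,\nu)=0$. For pairwise disjoint $\nu_i$ of norm one, finitely supported scalars $(a_i)$ and any $\mu\in M$,

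$$\Big\|\sum_ia_i\nu_i\Big\|=\sum_i|a_i|,\qquad\sum_i\kappa(\mu,\nu_i)\le\|\mu\|.\tag{6.1}$$

We write $\mathfrak c=2^{\aleph_0}$. A countably infinite set carries $2^{\mathfrak c}$ free ultrafilters [11, §3.6].

**Lemma 6.1.** *Let $(\mu_n)$ be a sequence of pairwise disjoint elements of $M$ of norm one, and let $D\subset M$ have cardinality at most $\mathfrak c$. Then $(\mu_n)$ has a weak\* cluster point of norm one which is disjoint from every element of $D$.*

*Proof.* First we show that, given $\epsilon>0$ and an infinite set $I\subset\mathbb N$, there are an infinite $I'\subset I$ and pairwise disjoint sets $A_n\subset\mathbb N$, $n\in I'$, with

$$|\mu_n|(A_n)>1-\epsilon.\tag{6.2}$$

Let $\lambda$ be the weak\* limit of $|\mu_n|$ along a free ultrafilter containing $I$. By (6.1), $\kappa(\lambda,\mu_n)\to0$. So there are sets $E_n$ with $\lambda(E_n)+|\mu_n|(\mathbb N\setminus E_n)\to0$. Choose recursively $n_1<n_2<\cdots$ in $I$ such that

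$$\lambda(E_{n_j})<2^{-j-1}\epsilon,\qquad|\mu_{n_j}|(\mathbb N\setminus E_{n_j})<\frac\epsilon2,\qquad|\mu_{n_j}|\Big(\bigcup_{i<j}E_{n_i}\Big)<\frac\epsilon2.$$

The first two requirements hold for all large indices. The third holds for infinitely many indices in $I$, because $\lambda(\bigcup_{i<j}E_{n_i})<\epsilon/2$. The sets $A_{n_j}:=E_{n_j}\setminus\bigcup_{i<j}E_{n_i}$ satisfy (6.2).

Applying this successively with $\epsilon=1/i$, we get infinite sets $I_1\supset I_2\supset\cdots$. Take an infinite set $J$ with $J\setminus I_i$ finite for every $i$. For each free ultrafilter $\mathcal U$ containing $J$, let $\nu_{\mathcal U}$ be the weak\* limit of $(\mu_n)$ along $\mathcal U$. It is a cluster point of $(\mu_n)$, and $\|\nu_{\mathcal U}\|\le1$.

Fix $i$, put $\epsilon=1/i$, and let $A_n$, $n\in I_i$, be as in (6.2). Choose $h_n$ in the unit ball of $\ell_\infty$, vanishing outside $A_n$, with $\mu_n(h_n)>1-\epsilon$. Note that $I_i\in\mathcal U$. Given $P\in\mathcal U$ with $P\subset I_i$, the pointwise sum $h:=\sum_{n\in P}h_n$ has norm at most one and vanishes outside $A_P:=\bigcup_{n\in P}A_n$. For $n\in P$,

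$$\mu_n(h)\ge\mu_n(h_n)-|\mu_n|(\mathbb N\setminus A_n)\ge1-2\epsilon.$$

Consequently,

$$|\nu_{\mathcal U}|(A_P)\ge\nu_{\mathcal U}(h)\ge1-2\epsilon.\tag{6.3}$$

If $\mathcal V\ne\mathcal U$ is another such ultrafilter, take disjoint subsets $P\in\mathcal U$ and $Q\in\mathcal V$ of $I_i$. Then $A_P\cap A_Q=\emptyset$, and (6.3) gives

$$\kappa(\nu_{\mathcal U},\nu_{\mathcal V})\le|\nu_{\mathcal U}|(A_Q)+|\nu_{\mathcal V}|(\mathbb N\setminus A_Q)\le4\epsilon.$$

Letting $i\to\infty$, we conclude that the $2^{\mathfrak c}$ measures $\nu_{\mathcal U}$ have norm one and are pairwise disjoint. By (6.1), each element of $D$ is disjoint from all but countably many of them. Since $\mathfrak c<2^{\mathfrak c}$, one of them is disjoint from all of $D$. ∎

**Theorem 6.2.** *There is a Hausdorff locally convex topology $\tau$ on $\ell_1(\mathfrak c)$, weaker than the norm topology and with the same bounded sets, such that $X=(\ell_1(\mathfrak c),\tau)$ has the following properties.*

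(i) *The unit sphere $\{\|x\|=1\}$ is countably compact.*

(ii) *Consider systems with $\tau$-lsc quasiconvex constraint functions and a $\tau$-closed convex constraint set. Let $\sigma$ be such a system, with $F$ nonempty and bounded, and let $W\supset F$ be $\tau$-open. Then there are $m,\epsilon>0$ such that $\mathcal F(\sigma_1)\subset W$ for every such system $\sigma_1$ satisfying $G-\epsilon\le G_1\le G+\epsilon$ on $\{\|x\|\le m\}$.*

(iii) *$X$ satisfies (S2), but not (S1). In particular, every unbounded closed convex subset of $X$ contains a half-line.*

*Proof.* Let $S\subset M$ be a set of pairwise disjoint measures of norm one. A *block sequence* over $S$ is a sequence of finite linear combinations of elements of $S$, each of norm one, in which no element of $S$ occurs in two terms. Its terms are pairwise disjoint. If $S$ is infinite and $|S|\le\mathfrak c$, there are exactly $\mathfrak c$ block sequences over $S$.

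We define increasing sets $S_\alpha$, $\alpha<\omega_1$, of this kind. Let $S_0$ consist of the point masses on $\mathbb N$, and take unions at limit ordinals. Given $S_\alpha$, list its block sequences in order type $\mathfrak c$. For each of them in turn, Lemma 6.1 provides a weak\* cluster point of norm one which is disjoint from the elements of $S_\alpha$ and from all the points chosen before. Adding these points to $S_\alpha$ gives $S_{\alpha+1}$.

The set $S:=\bigcup_{\alpha<\omega_1}S_\alpha$ has cardinality $\mathfrak c$. By (6.1), its norm closed linear span $X\subset M$ is isometric to $\ell_1(S)$. Let $\tau$ be the restriction to $X$ of the weak\* topology of $M$. By the uniform boundedness principle, the $\tau$-bounded sets are the norm bounded ones.

(i) Let $\|x_n\|=1$ for all $n$. The supports of the $x_n$ in $\ell_1(S)$ lie in a countable subset of some $S_\alpha$. Passing to a subsequence, we may assume that $(x_n)$ converges coordinatewise to some $x\in\ell_1(S_\alpha)$. Since $x_n-x\to0$ coordinatewise, we have $\|x_n\|-\|x_n-x\|\to\|x\|$, that is,

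$$\|x_n-x\|\to\theta:=1-\|x\|.$$

If $\theta=0$, then $x_n\to x$ in norm. If $\theta>0$, the gliding hump argument gives a further subsequence and a block sequence $(\mu_n)$ over $S_\alpha$ such that $\|x_n-x-\theta\mu_n\|\to0$. By construction, $(\mu_n)$ has a $\tau$-cluster point $\nu\in S_{\alpha+1}\setminus S_\alpha$. Then $(x_n)$ clusters at $x+\theta\nu$, and $\|x+\theta\nu\|=\|x\|+\theta=1$.

(ii) The residual $G$ is lsc and quasiconvex, so its sublevel sets are closed and convex. We claim that $L(\eta)$ is bounded for some $\eta>0$. Otherwise, fix $\bar x\in F$ and take $x_n\in L(1/n)$ with $\|x_n-\bar x\|\ge n$. By (i), the vectors $e_n:=(x_n-\bar x)/\|x_n-\bar x\|$ cluster at some $e\neq0$. For each $r>0$ we have $\bar x+re_n\in L(1/n)$ when $n\ge r$, so $\bar x+re\in F$. This contradicts the boundedness of $F$.

By (i), closed balls are countably compact, and hence so is $L(\eta)$. The closed sets $L(\eta/n)\setminus W$ decrease and have empty intersection, so one of them is empty. Choose $\epsilon\in\,]0,\eta/2]$ with $L(\epsilon)\subset W$, and $m$ with $\|x\|<m$ on $L(\eta)$. The conclusion follows from Lemma 2.2 with $q=\|\cdot\|$.

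(iii) Every norm ball lies in some $B_k$, so (ii) implies (S2). The assertion on half-lines then follows from Theorem 5.2.

The space $X$ contains the unit ball of $\ell_1(\mathbb N)$, which is weak\* dense in the unit ball of $M$ by Goldstine's theorem. If $X$ were semi-Montel, we would therefore have $X=M$. But $|X|=\mathfrak c<2^{\mathfrak c}\le|M|$. By Theorem 5.1, $X$ does not satisfy (S1). ∎

**Remark 6.3.** Statement (ii) controls the perturbations only on a norm ball, so the example does not depend on the sets $B_k$ being large. The example also shows that "countably compact" cannot be replaced with "compact" in Theorem 5.2.

Nor can (i) be strengthened to compactness or sequential compactness, for any infinite dimensional normed space with a weaker Hausdorff locally convex topology $\tau$. If the sphere were $\tau$-compact, some convex $\tau$-neighborhood of zero would miss it, and $\tau$ would be the norm topology. If it were sequentially compact, it would contain a $\tau$-convergent sequence with $\|x_n-x_{n+1}\|\ge1/2$, and the normalized differences would $\tau$-converge to zero.

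Our last example uses a transfinite choice of generic functionals, in the spirit of the bilinear spaces of Baur and Gross [3]. Related barrelled spaces, without separable quotients, appear in [14].

**Example 6.4.** Assume the continuum hypothesis. Let $X$ be the vector space with basis $\{e_\beta:\beta<\omega_1\}$, and put $X_\beta:=\operatorname{span}\{e_\gamma:\gamma<\beta\}$. List all the linearly independent sequences in $X$ as $x^\alpha=(x^\alpha_k)_{k\in\mathbb N}$, $\alpha<\omega_1$.

We define linear functionals $u_\beta$ recursively, with $u_\beta(e_\beta)=1$ and $u_\beta(e_\gamma)=0$ for $\gamma>\beta$. On $X_\beta$ we require the following. For every $\alpha<\beta$ with $x^\alpha\subset X_\beta$, every finite $\Gamma\subset\beta$, every $m\in\mathbb N$ and every $s\in\{-1,1\}$, there is $k$ such that

$$s\,u_\beta(x^\alpha_k)>m\Big(1+\sum_{\gamma\in\Gamma}|u_\gamma(x^\alpha_k)|\Big).\tag{6.4}$$

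Each of these countably many requirements defines an open subset of the completely metrizable space $\mathbb R^\beta$. This subset is dense, because the supports of the $x_k^\alpha$ do not all lie in one finite set. So $u_\beta$ exists by Baire's theorem.

The $u_\beta$ separate the points of $X$. Equip $X$ with the weak topology they define, so that $X^*$ is their linear span.

Let $A$ be an infinite dimensional closed convex set. It contains some $x^\alpha$. Take $\beta_0>\alpha$ with $x^\alpha\subset X_{\beta_0}$. By (6.4), a linear combination of the $u_\beta$ whose largest index with nonzero coefficient is at least $\beta_0$ is unbounded above on $x^\alpha$. Thus every $u\in X^*$ which is bounded above on $A$ vanishes at $e_{\beta_0}$. By separation, $A+\mathbb Re_{\beta_0}=A$.

Consequently, every linearly bounded closed convex subset of $X$ is finite dimensional, and hence compact. By Theorems 5.1 and 5.2, the infinite dimensional space $X$ satisfies both (S1) and (S2). The continuum hypothesis is used only in this example, and we have not determined whether it can be removed.
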